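# The Attainable Regret Functions of Irreversible Allocation Rules

Claude

*Autonomous unpublished manuscript*

Populations are sampled in a fixed order, with no return. The known asymptotically efficient rules for this problem require the first population to identify the parameter. With no identifiability condition, we determine all functions $\rho$ for which a single uniformly good rule has regret at most $(\rho(\theta)+o(1))\log N$ at every $\theta$. They are described by a family of multistage programs, each of which couples finitely many parameter values. Lower bounds for one value at a time can miss the answer by an infinite factor. In a serial sacrifice model with $d$ parameters, logarithmic regret at any one prescribed point without ties is possible if and only if at least $2(d-1)$ initial stages are known to be inferior. For logarithmic regret at all such points at once, the threshold is $3(d-1)$.

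## 1. Introduction

Consider populations $\Pi_1,\dots,\Pi_k$, $k\ge2$. An observation from $\Pi_i$ has density $f_i(x|\theta)$ with respect to a $\sigma$-finite measure $\nu$ on the line, distribution function $F_i^\theta$ and expected reward $h_i(\theta)$. Observations are independent, and $\theta\in\Theta$ is unknown. For each sample size $N$, an allocation rule selects the population of each observation from the preceding data. It is *irreversible* if the selected indices never decrease. All rules below are irreversible.

Write $T_N(i)$ for the number of observations from $\Pi_i$ and put $\Delta_i(\theta)=\max_jh_j(\theta)-h_i(\theta)$. The regret and the *regret function* of a rule $\phi$ are
$$R_N(\theta)=\sum_{i=1}^k\Delta_i(\theta)E_\theta T_N(i),\qquad \rho_\phi(\theta)=\limsup_{N\to\infty}\frac{R_N(\theta)}{\log N}.$$
The rule is *uniformly good* if $R_N(\theta)=o(N^a)$ for all $a>0$ and all $\theta$. Call $\rho:\Theta\to[0,\infty]$ *attainable* if $\rho_\phi\le\rho$ on $\Theta$ for some uniformly good $\phi$.

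Let $I_i(\theta,\lambda)$ be the Kullback–Leibler number of $F_i^\theta$ relative to $F_i^\lambda$. Let $\Theta_m$ be the set on which $\Pi_m$ is the first best population. For $\theta\in\Theta_m$ put
$$r(\theta)=\inf\Big\{\sum_{i<m}\Delta_i(\theta)z_i:\ z_i\ge0,\ \sum_{i\le j}z_iI_i(\theta,\lambda)\ge1\text{ for all }j<m,\ \lambda\in\Theta_j\Big\}.\tag{1.1}$$
For monotone one-parameter models, Hu and Wei (1989) proved that $r(\theta)\log N$ is an asymptotic lower bound for the regret of uniformly good rules. They attained it in exponential families under a further monotonicity condition. Their hypotheses imply that
$$F_1^\theta\ne F_1^\lambda\quad\text{whenever }\theta\ne\lambda,\tag{1.2}$$
$$F_j^\theta\ne F_j^\lambda\quad\text{whenever }\lambda\in\Theta_j,\ \theta\in\Theta_m,\ j<m.\tag{1.3}$$

These conditions are restrictive in the problem that motivated the theory. In a serial sacrifice experiment [Bergman and Turnbull (1983)], an observation from $\Pi_i$ records whether an animal has a tumor at age $t_i$. Each stage therefore reveals a single probability, and (1.2) already fails for a Weibull onset distribution.

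We use neither (1.2) nor (1.3). We assume throughout that $\Theta$ is a $\sigma$-compact metric space, that $\nu$ is not concentrated at one point, and that for each $i$,
$$h_i\text{ is continuous, and }f_i(x|\cdot)\text{ is positive and continuous for each }x,\tag{1.4}$$
$$\sup_{\theta\in K}\int H_{iK}^2(x)f_i(x|\theta)\,d\nu<\infty\quad\text{for each compact }K\subset\Theta,\tag{1.5}$$
where $H_{iK}(x)=\sup_{\lambda,\lambda'\in K}|\log[f_i(x|\lambda)/f_i(x|\lambda')]|$. The conditions on $f_i$ hold for exponential families whose natural parameter is a continuous map from $\Theta$ into the interior of the natural parameter space.

Some definitions are needed to state the result. Let $B_i=\{\theta:\Delta_i(\theta)>0\}$ be the set on which $\Pi_i$ is inferior. Write $\theta\sim_i\lambda$ if $F_t^\theta=F_t^\lambda$ for all $t\le i$. For $0\le j<k$, a *$j$-trap* is a sequence $(\lambda_{j+1},\dots,\lambda_k)$ such that
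$$\lambda_i\in B_i\quad\text{and}\quad F_t^{\lambda_i}=F_t^{\lambda_k}\qquad\text{for all }j<t\le i\le k.\tag{1.6}$$
If the data after stage $j$ follow $\lambda_k$, they give no evidence against $\lambda_i$ by the time one must decide whether to stay at $\Pi_i$. So some member of each $j$-trap must be excluded before $\Pi_j$ is left.

A *schedule* is a vector $z=(z_1,\dots,z_{s-1},*,\dots,*)$ of length $k$, where $1\le s=s(z)\le k$ and $z_i\in[0,\infty]$. It represents taking $z_i\log N$ observations from $\Pi_i$ for $i<s$ and then staying at $\Pi_s$. With $*$ an isolated point, the schedules form a compact metrizable space $\mathcal Z$. Using $0\cdot\infty=0$, define
$$e_j(\theta,\lambda,z)=\sum_{i\le j}z_iI_i(\theta,\lambda)\quad(0\le j<s),\qquad C(\theta,z)=\sum_{i<s}\Delta_i(\theta)z_i.$$
Both are continuous in $z$ as maps into $[0,\infty]$. Let $Z(\theta)$ be the closed set of schedules satisfying
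$$\max_{j<i\le k}e_j(\theta,\lambda_i,z)\ge1\quad\text{for each }0\le j<s\text{ and each }j\text{-trap},\tag{1.7}$$
$$e_{s-1}(\theta,\lambda,z)\ge1\quad\text{for each }\lambda\in B_s\text{ with }F_s^\lambda=F_s^\theta.\tag{1.8}$$
Note that (1.8) forces $\theta\notin B_s$. A *weight* is a positive function $w$ on a nonempty finite set $\Gamma\subset\Theta$.

**Problem P($w$).** Minimize $\sum_{\theta\in\Gamma}w(\theta)C(\theta,z(\theta))$ subject to
$$z(\theta)\in Z(\theta),\qquad z_i(\theta)=z_i(\lambda)\ \text{ whenever }\theta\sim_i\lambda\qquad(\theta,\lambda\in\Gamma).\tag{1.9}$$

Let $V(w)\in[0,\infty]$ be the value of this problem. Call $\rho$ *regular* if $\{\rho<q\}$ is an $F_\sigma$ set for each real $q$. Upper and lower semicontinuous functions are regular.

**Theorem 1.** *Uniformly good rules exist if and only if there is no $0$-trap. In that case the following hold.*

(i) *For every uniformly good rule, $\rho_\phi$ is regular, and for every weight $w$,*
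$$\liminf_{N\to\infty}\sum_{\theta\in\Gamma}w(\theta)R_N(\theta)/\log N\ge V(w).\tag{1.10}$$

(ii) *A regular function $\rho:\Theta\to[0,\infty]$ is attainable if and only if*
$$\sum_{\theta\in\Gamma}w(\theta)\rho(\theta)\ge V(w)\quad\text{for every weight }w.\tag{1.11}$$
*The attaining rule can be chosen so that, for each $\theta$ and all large $N$, the expected number of observations beyond the last best population is at most $2$.*

Thus an arbitrary function is attainable exactly when it majorizes a regular solution of (1.11). Each bound (1.10) is sharp: apply (ii) to the function that equals $C(\theta,z(\theta))$ on $\Gamma$, for a solution of Problem P($w$), and is infinite elsewhere.

In particular, $c(\theta)=\min_{z\in Z(\theta)}C(\theta,z)$ is the best lower bound involving $\theta$ alone. An efficient rule, meaning one with $\rho_\phi=c$, exists if and only if $c$ is regular and $V(w)=\sum w(\theta)c(\theta)$ for all $w$. Sections 4 and 5 show that this equality can fail badly.

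The closest earlier results are the extensions of Hu and Wei's theorem by Fuh and Hu (2000) and Chan, Fuh and Hu (2006a, b). The latter attain the linear programming bound for compact $\Theta\subset\mathbb R^d$. They allow Markov observations and several populations per stage, which we do not consider. Their condition A2 implies (1.2) and (1.3) in our setting, and they point out that their rule depends on estimating $\theta$ in the first stage. Hu and Lee (2003) treat a Bayesian formulation. Chen (2021) and Jia, Li and Ravi (2024) obtain minimax orders for monotone rules on a continuum of actions.

Several of our tools are borrowed. The change of measure in Section 2 adapts that of Lai and Robbins (1985) and Hu and Wei (1989). Estimation followed by planned sampling and testing is the scheme of Graves and Lai (1997) and Chan, Fuh and Hu (2006a), and mixture likelihood ratio tests come from Robbins (1970). The equalities in (1.9) are the nonanticipativity constraints of stochastic programming [Rockafellar and Wets (1991)]. The use of $F_\sigma$ sets parallels Dembo and Peres (1994).

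Section 2 proves the lower bound and Section 3 constructs the rules. Section 4 treats serial sacrifice with several parameters. Section 5 compares the result with (1.1).

## 2. A lower bound for the weighted regret

Realize the observations as an independent array $\{X_{in}\}$ whose $i$th row is a sample from $\Pi_i$. Given a rule, put
$$s_N=\min\{i:T_N(i)\ge N/k\},\qquad Z_N=\Big(\frac{T_N(1)}{\log N},\dots,\frac{T_N(s_N-1)}{\log N},*,\dots,*\Big).$$
Irreversibility implies that
$$\text{the first }i\text{ coordinates of }Z_N\text{ are functions of the first }i\text{ rows.}\tag{2.1}$$
Let $P^j_{\theta\lambda}$ be the law under which rows $1,\dots,j$ follow $\theta$ and the other rows follow $\lambda$.

**Lemma 2.1.** *If the rule is uniformly good, $0\le j<i\le k$, $\lambda\in B_i$ and $0<\delta<1$, then for every $\theta$,*
$$P^j_{\theta\lambda}\{s_N=i,\ e_j(\theta,\lambda,Z_N)<1-\delta\}\to0.$$

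**Proof.** Call the event $A_N$. The log likelihood ratio of $P^j_{\theta\lambda}$ to $P_\lambda$ on the observed data is
$$\ell_N=\sum_{t\le j}\sum_{n\le T_N(t)}\log[f_t(X_{tn}|\theta)/f_t(X_{tn}|\lambda)].$$
By a change of measure and Markov's inequality,
$$P^j_{\theta\lambda}\{A_N,\ \ell_N\le(1-\delta/2)\log N\}\le N^{1-\delta/2}P_\lambda\{s_N=i\}\le\frac{kR_N(\lambda)}{N^{\delta/2}\Delta_i(\lambda)}\to0.$$
Rows with $I_t=I_t(\theta,\lambda)=0$ contribute nothing to $\ell_N$. For any other row $t\le j$ we have $T_N(t)\le(\log N)/I_t$ on $A_N$. By the strong law, the $n$th partial sum of its log likelihood ratios is $nI_t+o(\log N)$ almost surely, uniformly in $n\le(\log N)/I_t$. Hence $P^j_{\theta\lambda}\{A_N,\ \ell_N>(1-\delta/2)\log N\}\to0$ as well. □

**Corollary 2.2.** *For a uniformly good rule, every weak limit point of the laws of $Z_N$ under $P_\theta$ is concentrated on $Z(\theta)$. In particular, there is no $0$-trap.*

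**Proof.** Fix a $j$-trap and $\delta\in(0,1)$, and let
$$O=\{z:s(z)>j,\ \max_ie_j(\theta,\lambda_i,z)<1-\delta\}.$$
The laws $P^j_{\theta\lambda_k}$ and $P^j_{\theta\lambda_i}$ agree on the first $i$ rows. So (2.1) and Lemma 2.1 give
$$P_\theta\{Z_N\in O\}=P^j_{\theta\lambda_k}\{Z_N\in O\}=\sum_{i>j}P^j_{\theta\lambda_i}\{Z_N\in O,\ s_N=i\}\to0.$$
Next let $\lambda\in B_i$ satisfy $F_i^\lambda=F_i^\theta$, and let $O'=\{z:s(z)=i,\ e_{i-1}(\theta,\lambda,z)<1-\delta\}$. Since $P_\theta$ and $P^{i-1}_{\theta\lambda}$ agree on the first $i$ rows, $P_\theta\{Z_N\in O'\}\to0$.

All the sets $O$ and $O'$ are open, so they are null for any limit law. They cover $\mathcal Z\setminus Z(\theta)$, and countably many of them suffice. Finally, limit laws exist by compactness, whereas a $0$-trap would make $Z(\theta)$ empty. □

**Proof of Theorem 1(i).** Take independent uniform variables $U_{in}$. For each $\theta\in\Gamma$, run the rule on the array $(F_i^\theta)^{-1}(U_{in})$, and call the resulting schedule $Z_N(\theta)$. By (2.1), the family $(Z_N(\theta))_{\theta\in\Gamma}$ always satisfies the equalities in (1.9).

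Choose a subsequence along which the lower limit in (1.10) is approached and the joint laws converge on $\mathcal Z^\Gamma$. By Corollary 2.2, the limit law is concentrated on families satisfying (1.9). Since $R_N(\theta)/\log N\ge EC(\theta,Z_N(\theta))$ and $C$ is nonnegative and continuous in $z$, (1.10) follows.

By Scheffé's lemma, $\theta\mapsto f_i(\cdot|\theta)$ is continuous in $L^1(\nu)$. Hence each $R_N$ is continuous, and
$$\{\rho_\phi<q\}=\bigcup_{n\ge2}\bigcap_{N\ge n}\{R_N/\log N\le q-1/n\}$$
is an $F_\sigma$ set. □

## 3. Construction of rules with prescribed regret

In this section we assume that there is no $0$-trap. We first convert (1.11) into a random choice of schedules, and then convert that choice into a rule.

**Lemma 3.1.** *A family satisfying (1.9) on a finite, possibly empty, set $\Gamma$ extends to a family satisfying (1.9) on $\Theta$.*

**Proof.** Define $z_i(\theta)$ by induction on $i$. If $\theta\sim_i\gamma$ for some $\gamma\in\Gamma$, put $z_i(\theta)=z_i(\gamma)$. Otherwise put $z_i(\theta)=*$ if $z_{i-1}(\theta)=*$ or if (1.8) holds with $s=i$, and put $z_i(\theta)=\infty$ in the remaining case. Then $z_i(\theta)$ depends only on the $\sim_i$ class of $\theta$.

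Let $j$ be the largest index such that $\theta\sim_j\gamma$ for some $\gamma\in\Gamma$, with $j=0$ if there is none. If $j\ge1$ and $z_j(\theta)=*$, then $z(\theta)=z(\gamma)\in Z(\theta)$, because (1.7) and (1.8) involve $\theta$ only through $F_1^\theta,\dots,F_s^\theta$.

Otherwise $j<k$, and (1.7) holds for all indices up to $j$. Suppose that $z_{j+1}(\theta)=\dots=z_t(\theta)=\infty$. For $j<i\le t$, the failure of (1.8) supplies $\lambda_i\in B_i$ with $F_i^{\lambda_i}=F_i^\theta$ and $e_{i-1}<1$. This $\lambda_i$ has $e_j<1$ and agrees with $\theta$ on populations $j+1,\dots,i$.

If $t=k$, these points form a $j$-trap violating (1.7). So $t<k$, and $z(\theta)$ is a schedule satisfying (1.8). If some $t$-trap had $e_t<1$ for all its members, they would all agree with $\theta$ on populations $j+1,\dots,t$. Prefixing $\lambda_{j+1},\dots,\lambda_t$ would again give a $j$-trap violating (1.7). Hence $z(\theta)\in Z(\theta)$. □

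A *plan* is a family $(\pi_\theta)_{\theta\in\Theta}$ of probability measures on $\mathcal Z$ such that $\pi_\theta(Z(\theta))=1$, and such that $(z_1,\dots,z_i)$ has the same law under $\pi_\theta$ and $\pi_\lambda$ whenever $\theta\sim_i\lambda$. No measurability in $\theta$ is required.

**Lemma 3.2.** *If $\rho$ satisfies (1.11), there is a plan with $\int C(\theta,z)\,d\pi_\theta\le\rho(\theta)$ for all $\theta$.*

**Proof.** In the product of the weak topologies, the plans form a compact set, which is nonempty by Lemma 3.1. Each required inequality defines a closed subset. It is therefore enough to meet the inequalities on a finite set $\Gamma\subset\{\rho<\infty\}$.

Let $\mathcal U\subset[0,\infty)^\Gamma$ consist of the vectors that majorize $(C(\theta,z(\theta)))_{\theta\in\Gamma}$ for some family satisfying (1.9). It is closed, because those families form a compact set.

Its convex hull is also closed. Indeed, suppose that convex combinations $\sum_{a=0}^{|\Gamma|}p_a^nu_a^n$ of points of $\mathcal U$ converge to $u$. Along a subsequence, $p_a^n\to p_a$ for every $a$, and $u_a^n\to u_a\in\mathcal U$ whenever $p_a>0$. Then $u\ge\sum_{p_a>0}p_au_a$, so $u$ lies in the hull.

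Suppose that $\rho|_\Gamma$ is outside the hull. Then there is $w\ge0$ with $w\cdot\rho<\inf_{u\in\mathcal U}w\cdot u$, by separation or trivially if $\mathcal U$ is empty. The inequality survives adding a small positive constant to each coordinate of $w$. Its right side is then $V(w)$, contrary to (1.11).

So a finite mixture of families satisfying (1.9) has expected cost at most $\rho$ on $\Gamma$. Extend each family by Lemma 3.1 and take the same mixture. □

**Lemma 3.3.** *For compact $K$, the function $I_i$ is continuous on $K\times K$. For each $\gamma>0$, the $P_\theta$-probability of*
$$\sup_{\lambda,\lambda'\in K}\Big|\frac1n\sum_{t\le n}\log\frac{f_i(X_{it}|\lambda')}{f_i(X_{it}|\lambda)}-I_i(\theta,\lambda)+I_i(\theta,\lambda')\Big|\le\gamma\tag{3.1}$$
*tends to $1$ as $n\to\infty$, uniformly in $\theta\in K$.*

**Proof.** The argument is standard. Let $\theta_n\to\theta$ in $K$, and let $g_n\to g$ pointwise with $|g_n|\le H_{iK}$. Then $E_{\theta_n}g_n(X_{i1})\to E_\theta g(X_{i1})$. To see this, note that $\{H_{iK}>a\}$ contributes $O(1/a)$ by (1.5), and use Scheffé's lemma and dominated convergence on the complement.

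This proves the continuity of $I_i$. It also proves that of $\theta\mapsto E_\theta\omega_\delta(X_{i1})$, where $\omega_\delta(x)$ is the modulus of continuity of $\log f_i(x|\cdot)$ on $K$. By Dini's theorem, some $\delta$ has $\sup_KE_\theta\omega_\delta\le\gamma/8$.

By Chebyshev's inequality, with probability tending uniformly to $1$, the sample mean of $\omega_\delta$ is at most $\gamma/4$, and the deviation in (3.1) is at most $\gamma/4$ for all pairs from a finite $\delta$-net. These bounds imply (3.1). □

A plan may depend on $\theta$ irregularly, so we cannot simply evaluate it at an estimate. The next lemma lets us use finitely many of its members and select among them without looking ahead. Let $\mathcal F$ be the set of distribution functions with the supremum distance $\|\cdot\|$, and give $\mathcal F^k$ the maximum of the coordinate distances.

**Lemma 3.4.** *Let $X\subset\mathcal F^k$ be nonempty and compact, and let $\beta:X\to(0,1)$ be arbitrary. There are a finite set $Y\subset X$, a number $\delta>0$ and a map $Q:\mathcal F^k\to Y$ such that $Q_i(y)$ depends only on $y_1,\dots,y_i$, and*
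$$\|y-Q(y)\|<\beta(Q(y))\quad\text{whenever }\operatorname{dist}(y,X)<\delta.$$
*The map is determined by membership of the $y_i$ in finitely many balls.*

**Proof.** We use induction on $k$. When $k=1$, omit all mention of later coordinates.

For each $a$ in the first projection of $X$, apply the induction hypothesis to the fiber $X_a$ and the function $\beta(a,\cdot)$, obtaining $Y_a$, $\delta_a$ and $Q^a$. By compactness, choose $0<\eta_a<\min_{Y_a}\beta(a,\cdot)$ so that
$$x\in X,\quad\|x_1-a\|<2\eta_a\quad\Longrightarrow\quad\operatorname{dist}((x_2,\dots,x_k),X_a)<\delta_a/2.$$
Cover the first projection by finitely many open balls with centers $a$ and radii $\eta_a/2$. Let $\delta$ be the least of the corresponding numbers $\eta_a/2$ and $\delta_a/2$.

Given $y$, select the first center with $\|y_1-a\|<\eta_a$, or a fixed center if there is none, and put $Q(y)=(a,Q^a(y_2,\dots,y_k))$. Suppose that $\|y-x\|<\delta$ for some $x\in X$. Then a center with $\|y_1-a\|<\eta_a$ exists, and the selected one has $\|x_1-a\|<2\eta_a$. So $(y_2,\dots,y_k)$ is at distance less than $\delta_a$ from $X_a$, and the induction hypothesis applies. □

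**Lemma 3.5.** *Let $\pi$ be a plan. Let $K$ be a finite union of nonempty compact sets $K_p$, on each of which the set of inferior populations is constant. Suppose that $\int C(\theta,z)\,d\pi_\theta\le q_p\le\infty$ on $K_p$. For each $\varepsilon'>0$ there are a rule and a constant $A$ such that, for all large $N$,*
$$\sup_KR_N\le A\log N,\qquad\sup_{K_p}R_N\le(q_p+\varepsilon')\log N\quad\text{for each }p,\tag{3.2}$$
*and the expected number of observations beyond the last best population is at most $2$ throughout $K$.*

**Proof.** Each $B_i\cap K$ is compact. Put $F^\theta=(F_1^\theta,\dots,F_k^\theta)$ and $X=\{F^\theta:\theta\in K\}$, which is compact by Scheffé's lemma. Since $Z(\theta)$ and $\pi_\theta$ depend only on $x=F^\theta$, we write $Z(x)$ and $\pi_x$. Define a *$(j,\eta)$-trap* as in (1.6), with equality replaced by distance at most $\eta$. Fix $\varepsilon\in(0,1)$.

*Step 1: a margin around each schedule.* For $\beta\in(0,1)$, $\theta\in K$, a schedule $z$ and $j<s=s(z)$, let
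$$\tilde S_j=\Big\{\lambda\in K:\sum_{i\le j}\min\{1/\beta,(1+\varepsilon)z_i\}\,I_i(\theta,\lambda)\le1+\varepsilon/2\Big\}.$$
We claim that each $x\in X$ has a $\beta=\beta(x)$ such that the following hold whenever $\theta\in K$, $\|F^\theta-x\|\le2\beta$ and $z\in Z(x)$:

- (a) for $j<s$, no $(j,\beta)$-trap has all its members in $\tilde S_j$;
- (b) no $\lambda\in\tilde S_{s-1}\cap B_s$ has $\|F_s^\lambda-F_s^\theta\|\le\beta$;
- (c) if $\theta\in K_p$, then $\int C(\theta,\cdot)\,d\pi_x\le(1+\varepsilon)q_p$.

Suppose that the claim fails for every $\beta=1/n$, at points $\theta_n$ and $z^n$. Pass to a subsequence on which the same statement fails with the same indices, and on which $\theta_n$, $z^n$ and the offending parameter values converge. The limits $\theta$ and $z$ satisfy $F^\theta=x$ and $z\in Z(x)$.

In case (a), the limiting values form a $j$-trap. Each member $\lambda$ satisfies
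$$\sum_{i\le j}\min\{L,(1+\varepsilon)z_i\}I_i(\theta,\lambda)\le1+\varepsilon/2\quad\text{for every }L<\infty.$$
Hence $e_j(\theta,\lambda,z)\le(1+\varepsilon/2)/(1+\varepsilon)<1$, contrary to (1.7). Case (b) contradicts (1.8) in the same way.

In case (c), $\theta_n$ and $\theta$ lie in $K_p$ and have the same inferior populations. So $\Delta_i(\theta_n)\le(1+\varepsilon)\Delta_i(\theta)$ for all $i$ and all large $n$, and (c) holds at $\theta_n$ after all. This proves the claim.

*Step 2: a finite plan.* Apply Lemma 3.4 to $\beta(\cdot)$. Put $\eta=\min_Y\beta$ and $M=1/\eta$, and decrease $\delta$ so that $\delta\le\eta$. Round the numerical coordinates of schedules by
$$\bar z_i=\min\{M,\ \varepsilon(1+\lfloor(1+\varepsilon)z_i/\varepsilon\rfloor)\}.$$
The rounded coordinates take finitely many values, all in $[\varepsilon,M]$, and
$$\min\{M,(1+\varepsilon)z_i\}\le\bar z_i\le(1+\varepsilon)z_i+\varepsilon.\tag{3.3}$$

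Construct random schedules $\zeta^x$, $x\in Y$, one coordinate at a time. For each prefix $(x_1,\dots,x_i)$ occurring in $Y$, draw one $i$th coordinate from the conditional law of $\bar z_i$ under $\pi_x$, given the coordinates already drawn for the shorter prefixes. By the definition of a plan, this law depends only on the prefix.

Then $\zeta^x$ is distributed as $\bar z$ under $\pi_x$, and $\zeta_i^x$ depends on $x$ only through $x_1,\dots,x_i$. Each possible value of $\zeta^x$ equals $\bar z$ for some $z\in Z(x)$. For now, the finite-valued variable $\zeta=(\zeta^x)_{x\in Y}$ is drawn independently of the data.

*Step 3: the rule.* Put $\gamma=\varepsilon/[8k(M+1)]$. Choose a finite set $\mathcal N\subset K$ such that each $\theta\in K$ has a $\theta'\in\mathcal N$ with $\max_iI_i(\theta,\theta')\le\gamma$. Associate three independent samples with each $\Pi_i$, to be observed only when called for:

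- a pilot sample of size $n_0=\lceil\sqrt{\log N}\rceil$, with empirical distribution function $\hat F_i$;
- a main sample, whose size is specified below;
- a search sample of size $n_1=\lceil2\eta^{-2}\log(2kN)\rceil$, with empirical distribution function $\tilde F_i$.

For $S\subset K$, the procedure Search$(j,S)$ visits $i=j+1,j+2,\dots$ in turn and observes the search sample of $\Pi_i$. It moves on if some $\lambda\in S\cap B_i$ has $\|F_t^\lambda-\tilde F_t\|\le\eta/2$ for all $j<t\le i$. Otherwise it *settles*, taking all remaining observations from $\Pi_i$. If $S$ contains no $(j,\eta)$-trap, it settles at some $i\le k$, since otherwise the values $\lambda$ it found would form such a trap.

The rule starts at stage $1$ with $S_0=K$, which contains no $(0,\eta)$-trap by (a). At stage $i$ it acts as follows.

1. Observe the pilot sample. Compute $x_i=Q_i(\hat F_1,\dots,\hat F_i)$ and the coordinate $\zeta_i$ attached to $(x_1,\dots,x_i)$. If $\zeta_i=*$, run Search$(i-1,S_{i-1})$.
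2. Otherwise observe a main sample of size $\lceil\zeta_i\log N\rceil$. With $L_i$ the likelihood of the main samples of stages $1,\dots,i$, put
$$S_i=\Big\{\lambda\in K:\ |\mathcal N|^{-1}\sum_{\theta'\in\mathcal N}L_i(\theta')\le NL_i(\lambda)\Big\}.$$
3. If $S_i$ contains an $(i,\eta)$-trap, run Search$(i-1,S_{i-1})$. If not, go to stage $i+1$.

A search begun at stage $i$ starts with $\Pi_i$, so the rule is irreversible. Its decisions are measurable, since they involve only extrema of continuous functions over fixed compact sets. Because $\zeta_k=*$, a search is always begun, and always with a set free of the relevant traps. The rule therefore settles after at most $A_0\log N$ observations, for a constant $A_0$. We take $N$ so large that this is less than $N$.

*Step 4: the probability of settling wrongly.* Let $\theta\in K$. Given $\zeta$ and all the pilot samples, the main sample sizes are fixed, and $|\mathcal N|^{-1}\sum_{\theta'}L_i(\theta')/L_i(\theta)$ is a nonnegative $P_\theta$-martingale with mean $1$. So $\theta$ is excluded from some $S_i$ with probability at most $1/N$.

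The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] states that the empirical distribution function of $n$ observations has error exceeding $a$ with probability at most $2e^{-2na^2}$. Hence
$$\max_i\|\tilde F_i-F_i^\theta\|\le\eta/2\tag{3.4}$$
fails with probability at most $1/N$.

If $\theta\in S$ and (3.4) holds, Search$(j,S)$ cannot settle at an $i$ with $\theta\in B_i$. Thus the rule settles at an inferior population with probability at most $2/N$. This proves the first bound in (3.2) and the last assertion of the lemma, for every possible value of $\zeta$.

*Step 5: the regret constant.* Let $\Omega_N$ be the event that (3.4) holds, that $\max_i\|\hat F_i-F_i^\theta\|<\delta$, and that (3.1) holds for each main sample at each of its finitely many possible sizes. This event is independent of $\zeta$, and $P_\theta(\Omega_N)\to1$ uniformly on $K$.

On $\Omega_N$, the point $x=Q(\hat F_1,\dots,\hat F_k)$ satisfies $\|F^\theta-x\|\le2\beta(x)$. Write $\zeta^x=\bar z$ with $z\in Z(x)$, and let $s=s(z)$. For $j<s$ and $\lambda\in S_j$, the choice of $\mathcal N$ and (3.1) give
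$$\log N+\log|\mathcal N|\ge\sum_{i\le j}\lceil\bar z_i\log N\rceil\,[I_i(\theta,\lambda)-2\gamma].$$
Consequently,
$$\sum_{i\le j}\bar z_iI_i(\theta,\lambda)\le1+\frac\varepsilon4+\frac{\log|\mathcal N|}{\log N}.$$
By (3.3), $S_j\subset\tilde S_j$ for all large $N$, uniformly in $\theta$.

By (a), the rule now reaches stage $s$ without beginning a search. By (b) and (3.4), the search then settles at $\Pi_s$. Taking $\lambda=\theta$ in (b) shows that $\Delta_s(\theta)=0$. So on $\Omega_N$ the loss $\sum_i\Delta_i(\theta)T_N(i)$ is at most $C(\theta,\bar z)\log N+O(n_0)$.

Off $\Omega_N$, Step 4 bounds the expected loss by $\bar\Delta[A_0P_\theta(\Omega_N^c)\log N+2]$, where $\bar\Delta=\max_i\sup_K\Delta_i$. Averaging over $\zeta$ and using (3.3) and (c), we obtain
$$\sup_{K_p}R_N/\log N\le(1+\varepsilon)^2q_p+k\varepsilon\bar\Delta+o(1).$$
For small $\varepsilon$, this gives the second bound in (3.2).

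*Step 6: removing the randomization.* Choose $a$ such that $(-\infty,a]$ and $(a,\infty)$ both have positive $\nu$-measure. Then $F_1^\theta(a)$ is bounded away from $0$ and $1$ on $K$.

Begin with $n_0$ extra pairs of observations from $\Pi_1$. By von Neumann's device, each pair with one member on each side of $a$ yields a fair bit. From these bits, generate a variable that takes only possible values of $\zeta$ and whose law tends to that of $\zeta$ uniformly on $K$. Use it in place of $\zeta$. Step 4 holds for every value, so $R_N$ changes by $o(\log N)$ uniformly on $K$. □

**Completion of the proof of Theorem 1.** The necessity of (1.11) follows from (i). Conversely, let $\rho$ be regular and satisfy (1.11), and take the plan of Lemma 3.2.

For $J\subset\{1,\dots,k\}$, let $W_J$ be the set on which $J$ indexes exactly the inferior populations. It is the intersection of an open set and a closed set. Hence $W_J$ and $W_J\cap\{\rho<q\}$, for rational $q>0$, are $\sigma$-compact. Write each as a countable union of compact sets, labeled $\infty$ and $q$ respectively. Enumerate the nonempty ones, with their labels, as $(K_p,q_p)$. They cover $\Theta$, and
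$$\rho(\theta)=\inf\{q_p:\theta\in K_p\}.$$

Apply Lemma 3.5 to $K_1,\dots,K_n$ with $\varepsilon'=1/n$. This gives a rule whose bounds hold with a constant $A_n$ for $N\ge N_n$. At sample size $N$, use the rule with the largest index $n\le N$ such that $N_n\le N$ and $A_n\le\log N$, or any rule if there is no such index. The index tends to infinity with $N$.

For each $\theta$ we then have $R_N(\theta)\le(\log N)^2$ eventually, so the combined rule is uniformly good. Also $\rho_\phi(\theta)\le q_p$ whenever $\theta\in K_p$, so $\rho_\phi\le\rho$. The bound $2$ carries over from Lemma 3.5.

Taking $\rho\equiv\infty$ shows that uniformly good rules exist when there is no $0$-trap. Corollary 2.2 gives the converse. □

## 4. An application to serial sacrifice

Let $0<t_1<\dots<t_k$ be the sacrifice times and put $u_i=\log t_i$. The parameter is a real polynomial $\theta$ of degree less than $d$, where $d\ge2$. An animal sacrificed at $t_i$ has a tumor with probability $1-\exp(-e^{\theta(u_i)})$. The case $d=2$ is the Weibull model.

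The reward is the Fisher information for the constant term of $\theta$:
$$h_i(\theta)=e^{\psi(\theta(u_i))},\qquad\psi(v)=2v-\log(\exp(e^v)-1).$$
For exponential onset times, this is the reward of Hu and Wei (1989) up to a factor not depending on $i$. With $y=e^v$, the derivative $\psi'(v)=2-y/(1-e^{-y})$ decreases strictly from $1$ to $-\infty$.

Suppose that the first $b$ times are known to be too early, where $0\le b\le k-2$. That is, $\Theta$ is the open set
$$\Theta=\{\theta:\ \theta(u_1)<\dots<\theta(u_k),\ \ \Delta_i(\theta)>0\text{ for }i\le b\}.$$
Conditions (1.4) and (1.5) hold. Let $\Theta_m^*$ be the open set on which $\Pi_m$ is the unique best population, and put $\Theta^*=\bigcup_m\Theta_m^*$.

**Theorem 2.** *In this model:*

(i) *A uniformly good rule exists if and only if $b\ge d-1$.*

(ii) *Each $\theta\in\Theta^*$ admits a uniformly good rule with $R_N(\theta)=O(\log N)$ if and only if $b\ge2(d-1)$.*

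(iii) *A single uniformly good rule has $R_N(\theta)=O(\log N)$ at every $\theta\in\Theta^*$ if and only if $b\ge3(d-1)$.*

*Moreover, if $2(d-1)\le b<3(d-1)$, every uniformly good rule has $\rho_\phi=\infty$ on a subset of $\Theta^*$ of positive Lebesgue measure.*

To prepare for the proof, put
$$l=b+1,\qquad j_0=\max(0,b+2-d),\qquad D(\theta)=\psi(\theta(u_{l+1}))-\psi(\theta(u_l)).$$
For a suitable $\alpha$, the polynomial $\theta(u)=\alpha+u$ has $D=0$. By strict concavity, it has an open neighborhood $U\subset\Theta$ on which $\psi'(\theta(u_l))>0>\psi'(\theta(u_{l+1}))$ and all populations other than $\Pi_l$ and $\Pi_{l+1}$ are inferior. Let $\Xi=U\cap\{D=0\}$.

For $J\subset\{1,\dots,l\}$ with $|J|\le d-1$, put $p_J(u)=\prod_{i\in J}(u-u_i)$. Since $p_J(u_l)\ge0$ and $p_J(u_{l+1})>0$,
$$\text{motion in }U\text{ along }p_J\text{ strictly decreases }D\text{ and fixes }F_i^\theta\text{ for }i\in J.\tag{4.1}$$

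**Lemma 4.1.** *There is no $j$-trap with $j<j_0$. Every neighborhood of a point of $\Xi$ contains a $j_0$-trap.*

**Proof.** If $j<j_0$, then $j+d\le b+1$. In a $j$-trap, each $\lambda_i$ with $i\ge b+1$ agrees with $\lambda_k$ at $d$ points, and so equals $\lambda_k$. Every population would then be inferior under $\lambda_k$, which is impossible.

For the second assertion, let $\lambda\in\Xi$ and $J=\{j_0+1,\dots,l\}$. For small $t>0$, take $\lambda_l=\lambda-tp_J$, and take $\lambda_i=\lambda+tp_J$ for the other $i>j_0$. By (4.1), this is a $j_0$-trap. □

**Proof of Theorem 2.** Part (i) follows from Lemma 4.1 and Theorem 1. From now on let $b\ge d-1$, so that $j_0=b+2-d$ and $1\le j_0\le b$.

*Sufficiency in (ii) and (iii).* Let $b\ge2(d-1)$, so that $j_0\ge d$. For $\theta\in\Theta_m^*$ define
$$1/M(\theta)=\inf\Big\{\sum_{j_0-d<i\le j_0}I_i(\theta,\lambda):\ \lambda\in\Theta\setminus\Theta_m^*\Big\}.$$
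The function $M$ is locally bounded on $\Theta_m^*$. Otherwise there would be $\theta_n\to\theta\in\Theta_m^*$ and $\lambda_n\notin\Theta_m^*$ for which the sum tends to $0$. Pinsker's inequality would give $\lambda_n(u_i)\to\theta(u_i)$ at $d$ points. Then $\lambda_n\to\theta$, although $\Theta_m^*$ is open.

Let $z(\theta)$ have $s=m$, with $z_i=M(\theta)$ for $j_0-d<i\le j_0$ and $z_i=0$ for the other $i<m$. Every $\lambda\in B_m$ has $e_{j_0}\ge1$. Every $j$-trap with $j<m$ has a member in $B_m$, and has $j\ge j_0$ by Lemma 4.1. So $z(\theta)\in Z(\theta)$ and $c(\theta)<\infty$. By Theorem 1, this proves sufficiency in (ii).

If $b\ge3(d-1)$, then $j_0-d\ge d-1$, so the first $d-1$ coordinates of every $z(\theta)$ vanish. Since $\theta\sim_d\lambda$ implies $\theta=\lambda$, the family satisfies (1.9) on $\Theta^*$. Let $\rho$ be the upper semicontinuous envelope of $C(\theta,z(\theta))$ on $\Theta^*$, and let $\rho=\infty$ elsewhere. Then $\rho$ is regular, is finite on $\Theta^*$ and satisfies (1.11). Theorem 1 gives sufficiency in (iii).

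*Necessity in (ii).* Let $\theta\in U$ with $D(\theta)<0$, and let $z\in Z(\theta)$ have finite cost. Then $s(z)=l$ and $z_1,\dots,z_{l-1}$ are finite. So $e_{j_0}(\theta,\cdot,z)$ is continuous, and Lemma 4.1 and (1.7) give
$$\sum_{i\le j_0}z_iI_i(\theta,\lambda)\ge1\quad\text{for all }\lambda\in\Xi.\tag{4.2}$$
If $b<2(d-1)$, then $j_0\le d-1$. Take $\lambda\in\Xi$ and $\theta=\lambda+tp_J$, with $J=\{1,\dots,j_0\}$ and $t>0$ small. The left side of (4.2) is then $0$. Hence $c(\theta)=\infty$, which also rules out the property in (iii) for these $b$.

*Necessity in (iii).* Let $2(d-1)\le b<3(d-1)$. Both $J=\{1,\dots,d-1\}$ and $J'=\{d,\dots,j_0\}$ have at most $d-1$ elements. Fix $\theta_0\in\Xi$ and put $\theta_t=\theta_0+tp_J$. For small $t>0$, these points lie in $U\cap\Theta_l^*$ and belong to one $\sim_{d-1}$ class.

By (4.1) and the intermediate value theorem, the line through $\theta_t$ in direction $p_{J'}$ meets $\Xi$ at a point $\lambda_t$ with $\lambda_t\to\theta_0$ as $t\downarrow0$. We have $I_i(\theta_t,\lambda_t)=0$ for $i\in J'$, and
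$$\kappa_t=\max_{i<d}I_i(\theta_t,\lambda_t)\to0.$$
By (4.2), every schedule of finite cost in $Z(\theta_t)$ has $\sum_{i<d}z_i\ge1/\kappa_t$.

Apply (1.10) with weight $1$ at $\theta_\tau$ and weight $\epsilon$ at $\theta_t$, for distinct small $\tau,t>0$. By (1.9), the two schedules share their first $d-1$ coordinates. Hence
$$\rho_\phi(\theta_\tau)+\epsilon\rho_\phi(\theta_t)\ge\min_{i<d}\Delta_i(\theta_\tau)/\kappa_t\quad\text{for all }\epsilon>0.$$
If $\rho_\phi(\theta_\tau)<\infty$ for some such $\tau$, then letting $\epsilon\downarrow0$ shows that $\rho_\phi(\theta_t)=\infty$ for all sufficiently small $t>0$. If there is no such $\tau$, the same conclusion is immediate.

Every line in direction $p_J$ that passes sufficiently near $\theta_0$ meets $\Xi$. It therefore contains a segment in $\Theta^*$ on which $\rho_\phi=\infty$. Since $\rho_\phi$ is a Borel function, Fubini's theorem completes the proof. □

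## 5. Comparison with the linear programming bound

We first check that Theorem 1 yields the classical attainment result.

**Corollary 5.1.** *Under (1.2) and (1.3), the function $r$ of (1.1) is attainable.*

**Proof.** Write $m(\lambda)$ for the index of the first best population. We claim that every $j$-trap has a member with $m(\lambda)\le j$. Otherwise $a=m(\lambda_k)$ and $a'=m(\lambda_a)$ are distinct and exceed $j$. But $\lambda_a$ and $\lambda_k$ agree on population $\min(a,a')$, contrary to (1.3). In particular, there is no $0$-trap.

It follows that a vector feasible in (1.1), viewed as a schedule with $s=m(\theta)$, satisfies (1.7). It also satisfies (1.8), since by (1.3) any $\lambda$ occurring there has $m(\lambda)<s$. By (1.2), the equalities in (1.9) are vacuous. So $r$ satisfies (1.11).

Suppose that $\theta_n\to\theta$ within $\Theta_m$ and $r(\theta_n)\le q<\infty$. Nearly optimal vectors for $\theta_n$ are bounded, and their limit points are feasible for $\theta$. Thus $r$ is lower semicontinuous on $\Theta_m$. Each $\Theta_m$ is an $F_\sigma$ set, so $r$ is regular, and Theorem 1 applies. □

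For continuous rewards, this gives the efficient regret constant in Theorem 5 of Hu and Wei (1989) without their exponential family assumption or their condition (2.36). Without (1.2), the linear programming bound can be sharp at every point while no rule comes near it at all points.

**Example 5.2.** Let $k=3$ and $\Theta=\{\lambda,\theta,\theta'\}$, and let the populations be normal with variance $1/2$. For a constant $a>1$, take the following means.

| Parameter | $\Pi_1$ | $\Pi_2$ | $\Pi_3$ | Best population |
|---|---|---|---|---|
| $\lambda$ | $1$ | $0$ | $0$ | $\Pi_2$ |
| $\theta$ | $0$ | $a^{1/2}$ | $0$ | $\Pi_3$ |
| $\theta'$ | $0$ | $a^{-1/2}$ | $0$ | $\Pi_3$ |

Let the reward be $1$ for the best population and $0$ for the others. The only trap is the $2$-trap $(\lambda)$. Hence $c=r$, with $r(\lambda)=0$, $r(\theta)=1/a$ and $r(\theta')=1$.

Since $\theta\sim_1\theta'$, the constraints of Problem P($w$) are
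$$z_1+az_2(\theta)\ge1,\qquad z_1+z_2(\theta')/a\ge1,$$
with a common $z_1$. By Theorem 1, a finite function $\rho\ge0$ is attainable if and only if, for some $t\in[0,1]$,
$$\rho(\theta)\ge t+(1-t)/a,\qquad\rho(\theta')\ge t+(1-t)a.$$
Every uniformly good rule therefore satisfies
$$\frac{\rho_\phi(\theta)}{r(\theta)}+\frac{\rho_\phi(\theta')}{r(\theta')}\ge a+1.$$
The least attainable multiple of $r$ is $\tfrac12(a+1)\,r$, and this factor is unbounded as $a\to\infty$.
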